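# A Small-Ball Criterion for ABC in Gaussian Scale Models, and a Separation of Signature and Wasserstein ABC on Cumulative Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation (ABC) on a full time series is usually justified by sending the tolerance to zero at a fixed series length. We study the opposite order of limits. For an infinite-dimensional centred Gaussian process of unknown scale, observed once and compared with simulations in any separable Banach norm, we prove that ABC is consistent if and only if the log-ratio of the probabilities of the centred balls of radii $\varepsilon$ and $\varepsilon/2$ is slowly varying. Otherwise it underestimates the scale along a sequence of tolerances. We apply the criterion to univariate series with unknown mean and long-run variance that satisfy a locally uniform functional central limit theorem and a second-moment bound. Normalised cumulative sums are compared at tolerance $\delta/\sqrt n$, with $n\to\infty$ and then $\delta\to0$. In this limit Signature ABC, with a linear or Gaussian static kernel, recovers the long-run variance, while Wasserstein ABC with curve matching concentrates strictly below it.

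## 1. Introduction

Many simulators produce a single long trajectory and have no usable likelihood. Approximate Bayesian computation handles them by keeping the parameters whose simulated output lies within a tolerance $\varepsilon$ of the data. If the distance separates datasets, no information is lost to a summary statistic, and the exact posterior is recovered as $\varepsilon\to0$ under regularity conditions.

Dyer, Cannon and Schmon (2021) proposed measuring this distance between path signatures. In their experiments the resulting method, Signature ABC, generally outperformed Wasserstein ABC (Bernton et al., 2019). They proved that its posterior converges as $\varepsilon\to0$ for a fixed length $n$, and also as $n\to\infty$ for fixed $\varepsilon$. Neither result explains the comparison, since the first holds equally for the Wasserstein distance and the second does not address correctness. For a long series, the tolerances that can be afforded are far too large to resolve individual observations. The relevant question is then what happens when $n\to\infty$ first and the tolerance vanishes afterwards.

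We show that, in this order, the distance decides whether ABC finds the true parameter at all. There are two main results.

Theorem 1 settles the question for the scale of a Gaussian process, for every norm and, more generally, every even log-concave acceptance kernel. Consistency is equivalent to slow variation of one function computed from centred small-ball probabilities. For Brownian motion, all $L^p$ norms with $1\le p\le\infty$ fail this test.

Theorem 2 separates the two methods compared by Dyer et al. Its setting is modelled on their Ricker experiment, in which both distances were applied to cumulative sums. Under a functional central limit assumption, and in the iterated limit described in the abstract, Signature ABC is consistent for the long-run variance and Wasserstein ABC with curve matching is not. The model is correctly specified and both distances see all the data.

### 1.1 Likelihood-free inference background

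**Large-sample theory.** Frazier et al. (2018) and Li and Fearnhead (2018) treat summaries of fixed dimension. Bernton et al. (2019) and Legramanti et al. (2022) prove concentration for discrepancies between empirical measures, and Nguyen (2026) obtains minimax rates in nonparametric problems. Such results identify a parameter through the deterministic limit of the statistic being compared. The parameter studied here affects only the fluctuations about that limit.

**Bias at positive tolerance.** ABC is exact inference for a model with extra noise (Wilkinson, 2013). This causes a bias at fixed tolerance, which can be removed by adding matching noise to the data (Fearnhead and Prangle, 2012; Dean et al., 2014). The coding analogue is classical: the best Gaussian codebook has smaller variance than its source (see Dembo and Kontoyiannis, 2002). It is also known that averaging over shrinking balls can fail in infinite dimensions (Cérou and Guyader, 2006). Theorem 1 determines when the bias in scale survives at zero tolerance.

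**Randomly centred balls.** A rejection ABC likelihood is the probability of a ball with a random centre. In Hilbert space such Gaussian probabilities can be computed from eigenvalues (Dereich, 2003). In Banach space, Dereich and Lifshits (2005) proved concentration and a comparison with centred balls up to constants; see also Lv (2018). Bounds up to constants cannot locate the maximum of a likelihood, and we replace their upper bound by a sharp one.

**The B-theorem.** Cordero-Erausquin, Fradelizi and Maurey (2004) proved that the Gaussian measure of $e^tC$ is log-concave in $t$ for symmetric convex $C$. We use their method to obtain a version with random centres. Stability in their theorem is studied by Herscovici et al. (2023) and Putterman (2026).

## 2. Path signatures and curve matching

Let $\mathcal H$ be a Hilbert space. The signature of a bounded variation path $h:[0,1]\to\mathcal H$ is the sequence of iterated integrals
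$$\Big(\int_{0<t_1<\dots<t_j<1}dh_{t_1}\otimes\cdots\otimes dh_{t_j}\Big)_{j\ge0},$$
with norm $\|A\|^2=\sum_j\|A_j\|^2_{\mathcal H^{\otimes j}}$.

Given a real series $x_1,\dots,x_n$, let $X^n$ be the piecewise linear path with
$$X^n_{i/n}=(x_1+\dots+x_i)/n,\qquad i=0,\dots,n.$$
Let $\kappa$ be a static kernel on $\mathbb R^2$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\chi(t,x)=\kappa((t,x),\cdot)$. Following Király and Oberhauser (2019) and Dyer et al. (2021), $\mathrm{Sig}(X^n)$ denotes the signature of the polygon through the points $\chi(i/n,X^n_{i/n})$. We consider the linear kernel $\langle y,y'\rangle$ and the Gaussian kernel $\exp(-|y-y'|^2/2\ell^2)$ with fixed $\ell>0$. The signature distance is
$$\mathcal D_{\rm S}(X^n,Y^n)=\|\mathrm{Sig}(X^n)-\mathrm{Sig}(Y^n)\|.$$

The curve-matching distance $\mathcal D_{\rm W}$ is the 1-Wasserstein distance between the uniform measures on $\{(i/n,X^n_{i/n})\}_{i=1}^n$ and $\{(i/n,Y^n_{i/n})\}_{i=1}^n$. Its ground cost is $|x-x'|+\lambda|t-t'|$, with fixed $\lambda>0$.

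## 3. Approximate Bayesian computation on paths

### 3.1 Behaviour as $\varepsilon\to0$ in Gaussian scale models

Let $W$ be a centred Gaussian element of a separable Banach space $E$, which we may take to be the support of $W$. Let $W'$ be an independent copy. The simulator returns $\sigma W$ and the observation is $Y=\sigma_0W'$. The support of the prior $\pi$ is a compact interval in $(0,\infty)$ with $\sigma_0$ in its interior.

**Definition 1.** An *acceptance kernel* is an even, log-concave Borel function $K:E\to[0,1]$ that is continuous at $0$ and has $K(0)=1$. Its *small-ball function* and *doubling function* are
$$\varphi(\varepsilon)=-\log\mathbb E K(W/\varepsilon),\qquad m(\varepsilon)=\varphi(\varepsilon/2)-\varphi(\varepsilon).$$

Rejection ABC corresponds to $K(z)=\mathbf 1\{\|z\|\le1\}$, and its generalised Bayesian variant to $K(z)=e^{-\|z\|^2}$. The ABC posterior is
$$\pi_\varepsilon(d\sigma)\propto\pi(d\sigma)\,\mathbb E\big[K((\sigma W-Y)/\varepsilon)\mid Y\big].$$
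We call it *consistent* if $\pi_\varepsilon(|\sigma-\sigma_0|>\eta)\to0$ in probability as $\varepsilon\to0$, for every $\eta>0$.

**Theorem 1.** *Suppose that $m(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

*(a) For every $\eta>0$, $\pi_\varepsilon(\sigma\ge\sigma_0+\eta)\to0$ in probability.*

*(b) The ABC posterior is consistent if and only if $m$ is slowly varying, that is,*
$$m(\varepsilon/2)/m(\varepsilon)\to1 .$$

*(c) If $m$ is not slowly varying, there are $c>0$ and $\varepsilon_j\to0$ such that $\pi_{\varepsilon_j}(\sigma\ge(1-c)\sigma_0)\to0$ in probability. If $\varphi$ is regularly varying at $0$ with negative index, this convergence holds along all $\varepsilon\to0$.*

The proof compares the ABC likelihood with $\varphi$. Put
$$R(v,y)=-\log\mathbb EK(\sqrt v\,W-y),\qquad \Phi(v,s)=\mathbb ER(v,\sqrt s\,W'),$$
$$F(v)=R(v,0),\qquad G(z)=F(e^z)=\varphi(e^{-z/2}).$$
With $v=\sigma^2/\varepsilon^2$ and $s=\sigma_0^2/\varepsilon^2$, the expected negative ABC log-likelihood is $\Phi(v,s)$.

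**Proposition 1.** *For every $W$ and every acceptance kernel:*

*(a) $G(\log(v+s))\le\Phi(v,s)\le G(\log v+s/v)$ for all $v>0$ and $s\ge0$;*

*(b) along each parabola $s=cv^2$ with $c\ge0$, $\Phi$ is a convex function of $\log v+s/v$.*

The case $c=0$ says that $G$ is convex, which is the B-theorem. It shows that the hypothesis $m\to\infty$ is automatic for the two kernels above when $E$ is infinite-dimensional. Indeed, projecting onto $d$ coordinates gives $\varphi(\varepsilon)\ge d\log(1/\varepsilon)-C_d$ for every $d$, so the slope of $G$ is unbounded.

The expression $\log v+s/v$ is the usual Gaussian negative log-likelihood, and it is minimised at the true value $v=s$. When $G$ is nearly affine on long intervals, part (b) forces near equality in the upper bound of part (a), and consistency follows. In the other direction, we show that curvature of $G$ forces $\partial_v\Phi>0$ at $v=s$. The proofs are in Appendix A.

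### 3.2 Signature ABC and Wasserstein ABC

Now let the simulator have parameter $\theta=(b,\sigma)$ in a compact rectangle of $\mathbb R\times(0,\infty)$. Here $b$ is the mean and $\sigma^2$ the long-run variance. The prior has a continuous positive density, and the data are generated at an interior point $(b_0,\sigma_0)$. Write $U^n_t=\sqrt n(X^n_t-bt)$, and let $B$ be standard Brownian motion.

**Assumption 1.** Whenever $\theta_n\to(b,\sigma)$, the law of $U^n$ under $\theta_n$ converges weakly to that of $\sigma B$ in $C[0,1]$. Moreover, $\sup_{n,\theta}\mathbb E_\theta\|U^n\|_\infty^2<\infty$.

Let $\pi^{\rm S}_{n,\delta}$ and $\pi^{\rm W}_{n,\delta}$ be the rejection posteriors obtained from $\mathcal D_{\rm S}$ and $\mathcal D_{\rm W}$ at tolerance $\delta/\sqrt n$. Set $L=\log(1/\delta)$ and
$$\omega(j)=\log j\ \text{ (linear kernel)},\qquad \omega(j)=\tfrac12\log\log j\ \text{ (Gaussian kernel)}.$$

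**Theorem 2.** *Under Assumption 1:*

*(a) For either static kernel and every $\eta>0$,*
$$\lim_{\delta\to0}\lim_{n\to\infty}\mathbb E\,\pi^{\rm S}_{n,\delta}(|\sigma-\sigma_0|>\eta)=0.$$

*(b) There is $c>0$ such that, for every $\lambda>0$,*
$$\lim_{\delta\to0}\lim_{n\to\infty}\mathbb E\,\pi^{\rm W}_{n,\delta}(\sigma\ge(1-c)\sigma_0)=0.$$

*(c) For both methods, $\sqrt n$ times the acceptance probability given the data converges in law to a positive variable $A_\delta$. As $\delta\to0$, in probability, $-\log A_\delta\sim L^2/(2\omega(L))$ for Signature ABC, whereas $-\log A_\delta$ is of exact order $\delta^{-2}$ for Wasserstein ABC.*

Theorem 2 reduces to Theorem 1 because both distances become seminorms at the scale of the fluctuations. Let $C_0$ be the space of continuous paths on $[0,1]$ that start at $0$, and let $\iota(t)=t$.

**Proposition 2.** *Let $X^n=b_0\iota+w_n/\sqrt n$ and $Y^n=b_0\iota+w'_n/\sqrt n$ be paths as in Section 2, with $w_n\to w$ and $w_n'\to w'$ in $C_0$. Then*
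$$\sqrt n\,\mathcal D_{\rm W}(X^n,Y^n)\to\|w-w'\|_{L^1},\qquad \sqrt n\,\mathcal D_{\rm S}(X^n,Y^n)\to\|w-w'\|_{\rm S},$$
*where $\|\cdot\|_{\rm S}$ is a continuous seminorm on $C_0$ with $\|\iota\|_{\rm S}>0$.*

**Proposition 3.** *As $\delta\to0$, $-\log\mathbb P(\|B\|_{\rm S}\le\delta)\sim L^2/(2\omega(L))$.*

By contrast, it is classical (see Li and Shao, 2001, Section 6) that for $1\le p\le\infty$ there is $c_p\in(0,\infty)$ with
$$-\log\mathbb P(\|B\|_{L^p}\le\delta)\sim c_p\delta^{-2}.\tag{1}$$
The two distances therefore lie on opposite sides of the criterion. The property of the signature responsible for this is that its derivative is a strongly smoothing operator. The proofs are in Appendix B.

## 4. Examples

### 4.1 An autoregression

Let $x_i=b+u_i$, where $u_i=\alpha u_{i-1}+e_i$ is stationary, the $e_i$ are independent and identically distributed with mean zero and unit variance, and $\alpha$ lies in a compact subinterval of $(-1,1)$. Then $\sigma=1/(1-\alpha)$ and
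$$\sum_{i\le k}u_i=\sigma\Big(\sum_{i\le k}e_i+\alpha(u_0-u_k)\Big).$$
The $|u_k|$ are dominated, uniformly in $\alpha$, by a stationary square-integrable sequence. Assumption 1 therefore follows from Donsker's theorem and Doob's inequality. In the limit of Theorem 2, Signature ABC recovers $\alpha$ and Wasserstein ABC underestimates it.

### 4.2 Diffusions with additive noise

**Corollary 1.** *Let $dX_t=\beta(t,X_t)\,dt+\sigma\,dB_t$, with $X_0$ fixed, be observed on $[0,1]$, and let the prior on $\sigma$ be as in Section 3.1. The drift may depend on $\sigma$ and on further parameters with an independent prior, provided it is measurable and uniformly bounded. For rejection ABC in $L^p$, $1\le p\le\infty$, there is $c>0$ such that the posterior mass of $\{\sigma\ge(1-c)\sigma_0\}$ tends to zero in probability as $\varepsilon\to0$.*

This covers the log-prices in the geometric Brownian motion experiment of Dyer et al. The exact posterior of $\sigma$ is a point mass at $\sigma_0$, because the path determines its quadratic variation.

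### 4.3 Balls with random centres

Let $\ell_\varepsilon=-\log\mathbb P(\|W-W'\|\le\varepsilon\mid W')$. Dereich and Lifshits (2005) proved the asymptotic upper bound $2\varphi(\varepsilon/2)$ for $\ell_\varepsilon$. Proposition 1(a) gives, for every $\varepsilon>0$,
$$\mathbb E\ell_\varepsilon\le\varphi(\varepsilon/\sqrt e).$$
The constant $\sqrt e$ is optimal, as one sees by letting $\varepsilon\to0$ in dimension one. For Brownian motion in the supremum norm, their limit $\mathcal K=\lim\varepsilon^2\ell_\varepsilon=\lim\varepsilon^2\mathbb E\ell_\varepsilon$ therefore satisfies $\mathcal K\le e\,c_\infty$. Their bound was $8c_\infty$.

## 5. Conclusion

A distance that separates paths need not give a consistent ABC posterior once the series length has gone to infinity. In Gaussian scale models with an even log-concave kernel, the exact requirement is slow variation of the doubling function. On cumulative sums, at the scale of the central limit theorem, the signature distance meets this requirement and curve matching does not.

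### 5.1 Future work

Theorem 2 concerns univariate cumulative sums and an iterated limit. It makes no claim about Wasserstein ABC on the raw series or on delay reconstructions. We have also not determined whether Signature ABC without a delay transformation is consistent for the volatility of a continuously observed diffusion with noise of fixed size. There the signature cannot be linearised about a deterministic path, and our convexity arguments do not apply.

## Appendix A. Proofs for Gaussian scale models

We use standard facts about Gaussian measures, for which see Bogachev (1998): series expansions, log-concavity, the Poincaré and concentration inequalities, the Cameron–Martin formula, and the theorems of Anderson and Fernique. Throughout, $r=s/v$. The function $F$ is nondecreasing, because $K$ is nonincreasing along rays.

### A.1 Calculus in finite dimensions

In Sections A.1–A.3, $W=\xi$ and $W'=\xi'$ are standard Gaussian vectors in $\mathbb R^d$. For fixed $v$ put
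$$\psi(x)=R(v,\sqrt v\,x)-F(v),\qquad a=\nabla\psi .$$
If $Z$ has density proportional to $K(\sqrt v\,z)e^{-|z-x|^2/2}$, then
$$a(x)=x-\mathbb EZ,\qquad\nabla^2\psi(x)=I-\operatorname{Cov}Z.$$
By Prékopa's theorem $\psi$ is convex, so $0\preceq\nabla^2\psi\preceq I$. It is also even, with $\psi(0)=0$. A convex function with 1-Lipschitz gradient satisfies
$$\psi(y)\ge\psi(x)+\langle a(x),y-x\rangle+\tfrac12|a(y)-a(x)|^2 .$$
Taking each of the two points in turn to be $0$ gives
$$\tfrac12|a|^2\le\psi\le\langle a,x\rangle-\tfrac12|a|^2.\tag{2}$$
Since $e^{-R}$ solves the heat equation,
$$2v\,(\partial_vR)(v,\sqrt v\,x)=\Delta\psi(x)-|a(x)|^2.\tag{3}$$

Now take $x=\sqrt r\,\xi'$ and define
$$M=\mathbb E\Delta\psi(x),\qquad Q=\mathbb E\langle a(x),x-a(x)\rangle .$$
Both are nonnegative, the second by (2). Gaussian integration by parts and (2) give
$$\mathbb E\langle a,x\rangle=rM,\qquad \mathbb E|a|^2=rM-Q,\qquad \Phi(v,s)-F(v)\le rM.\tag{4}$$
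All derivatives used below grow at most polynomially in $x$, locally uniformly in $v$, so we may differentiate under expectations. Equations (3) and (4), together with the heat equation in $s$, yield
$$2v\,\partial_v\Phi=(1-r)M+Q,\qquad 2v\,\partial_s\Phi=M.\tag{5}$$

### A.2 Proof of Proposition 1 in finite dimensions

The following inequality comes from the argument of Cordero-Erausquin et al. (2004), without their centring assumption. We include the proof for completeness.

**Lemma 1.** *With $Z$ as above, $\operatorname{Var}(|Z|^2/2)\le\frac12\mathbb E|Z|^2+\frac12|\mathbb EZ|^2$.*

*Proof.* After mollifying $K$, we may assume that $Z$ has density $e^{-V}$ with $V$ smooth and $\nabla^2V\succeq I$. Let $\mathcal L=\Delta-\nabla V\cdot\nabla$. The set $\mathcal L C_c^\infty$ is dense among the square-integrable functions of mean zero (Cordero-Erausquin et al., 2004). For $u\in C_c^\infty$, Bochner's identity and the Poincaré inequality with constant one give
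$$\mathbb E(\mathcal Lu)^2\ge\mathbb E\|\nabla^2u\|_{\rm HS}^2+\mathbb E|\nabla u|^2\ge2\operatorname{Var}(\nabla u)+|\mathbb E\nabla u|^2,$$
where the variance of a vector is the trace of its covariance. Therefore
$$\operatorname{Var}(|Z|^2/2)=\sup_u\big\{2\mathbb E\langle Z,\nabla u\rangle-\mathbb E(\mathcal Lu)^2\big\}\le|\mathbb EZ|^2+\tfrac12\operatorname{Var}Z .$$
The last step maximises separately over the mean and the centred part of $\nabla u$. ∎

*Proof of (a).* The lower bound is Jensen's inequality, as in Dereich and Lifshits (2005). For the upper bound, follow the curve
$$v(t)=ve^{r-t},\qquad s(t)=t\,v(t),\qquad 0\le t\le r.$$
On it $\dot v=-v(t)$ and $\dot s=(1-t)v(t)$. By (5),
$$\frac{d}{dt}\Phi=-\tfrac12\big((1-t)M+Q\big)+\tfrac12(1-t)M=-\tfrac12Q\le0 .$$
Hence $\Phi(v,s)\le\Phi(ve^r,0)=G(\log v+r)$.

*Proof of (b).* Fix $p\in\mathbb R^d$, and put $v=e^\tau$ and $x=\sqrt v\,p$. Up to a constant,
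$$R(v,vp)=\tfrac12e^\tau|p|^2+\tfrac d2\tau-\log\int K(z)\exp\big(\langle p,z\rangle-\tfrac12e^{-\tau}|z|^2\big)\,dz .$$
Differentiating twice and applying Lemma 1,
$$\frac{d^2}{d\tau^2}R(v,vp)=\tfrac12|x|^2+\tfrac12\mathbb E|Z|^2-\operatorname{Var}(|Z|^2/2)\ge\tfrac12|x|^2-\tfrac12|x-a|^2 .$$
Take $p=\sqrt c\,\xi'$ and $\Psi(\tau)=\Phi(v,cv^2)$, so that $r=ce^\tau$. By (4) and (5),
$$\Psi'=\tfrac12\big((1+r)M+Q\big),\qquad\Psi''\ge\tfrac12(rM+Q).$$
Thus $(1+r)\Psi''\ge r\Psi'$, which says that $\Psi'/(1+r)$ is nondecreasing. This quotient is the derivative of $\Psi$ with respect to $\tau+r$. ∎

### A.3 Curvature forces a bias

By (5), the score at the true value is proportional to $Q$. The next lemma shows that $Q$ can be small only if $G$ is nearly affine.

**Lemma 2.** *With $\tau=\log v$,*
$$\big|G(\tau+t)-G(\tau)-tM/2\big|\le Q\qquad\text{for }0\le t\le\log(1+r).$$

*Proof.* Let $e(t)$ be the expression inside the absolute value.

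*Lower bound.* Since $\nabla^2\psi\preceq I$, the function $f=\psi^*-|\cdot|^2/2$ is convex, where $\psi^*$ is the Legendre transform. We have $f(0)=0$ and, writing $a=a(x)$ and using (2),
$$f(a)=\langle a,x\rangle-\psi(x)-\tfrac12|a|^2\le\langle a,x-a\rangle .$$
For $\mu\in[0,1]$ it follows that
$$\psi(\mu x)\ge\mu^2\langle a,x\rangle-\tfrac12\mu^2|a|^2-f(\mu a)\ge\tfrac12\mu^2\langle a,x\rangle-\langle a,x-a\rangle .$$
Choose $\mu^2=t/r$ and take expectations. By Proposition 1(a),
$$tM/2-Q\le\Phi(v,tv)-F(v)\le G(\tau+t)-G(\tau).$$

*Upper bound.* Let $\beta=(1+r)^{-1/2}$ and $T(x)=x-(1-\beta)a(x)$. This map is the gradient of a smooth strongly convex function, and hence a diffeomorphism. A change of variables and Jensen's inequality give
$$F(v+s)-F(v)=-\log\mathbb Ee^{-\psi(x)}\le\mathbb E\Big[\psi(Tx)+\frac{|Tx|^2-|x|^2}{2r}-\log\det\nabla T\Big].$$
We bound the three terms in turn.

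- By $\nabla^2\psi\preceq I$ and (2), $\psi(Tx)\le\psi(x)-\frac12(1-\beta^2)|a|^2\le\langle a,x-a\rangle+\frac12\beta^2|a|^2$. The first term thus has mean at most $Q+\beta^2rM/2$.
- By (4), the second term has mean at most $(\beta^2-1)M/2$.
- For $u\in[0,1]$, convexity gives $-\log(1-(1-\beta)u)\le-u\log\beta$. Applying this to the eigenvalues of $\nabla^2\psi$, the third term has mean at most $\frac12M\log(1+r)$.

Since $\beta^2(1+r)=1$, we obtain $e(\log(1+r))\le Q$. As $e$ is convex and $e(0)=0$, the bound holds on the whole interval. ∎

### A.4 Passage to infinite dimensions

Fix $v_0>0$, and for $v\ge v_0$ let $\tilde R(v)=R(v,\sqrt s\,W')-F(v_0)$. In finite dimensions $\tilde R\ge\psi\ge|a|^2/2$. By (3), this gives $v\,\partial_v\tilde R\ge-\tilde R$. It also shows that $\tilde R^{1/2}$ is a $\sqrt{r/2}$-Lipschitz function of $\xi'$, and the same holds for $R^{1/2}$. Hence
$$v\mapsto v\tilde R(v)\ \text{is nondecreasing},\qquad\operatorname{Var}\big(\tilde R(v)^{1/2}\big)\le r/2.\tag{6}$$

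In general, expand $W=\sum\xi_ie_i$ and $W'=\sum\xi_i'e_i$, with almost sure convergence in $E$, and truncate after $d$ terms.

Let $p$ be a continuous seminorm and $y\in E$. The function $t\mapsto\mathbb P(p(\sqrt v\,W-y)\le t)$ is positive and log-concave on $(0,\infty)$, and hence continuous. Thus
$$\mathbb P\big(p(\sqrt v\,W-y)=t\big)=0\qquad(t>0).\tag{7}$$
The convex function $-\log K$ is bounded near $0$, so it is continuous in the interior of $\{K>0\}$. All discontinuities of $K$ therefore lie in $\{p=1\}$, where $p$ is the gauge of that set.

By (7) and bounded convergence, the truncated versions of $F$ converge pointwise. Almost surely, those of $R(v,\sqrt s\,W')$ converge for every $v$ to finite limits. Gaussian concentration for $R^{1/2}$, which is uniform in $d$, then gives convergence of all moments. Consequently Proposition 1 and (6) hold in general.

### A.5 From the expected likelihood to the posterior

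Parametrise by $\rho=\sigma^2/\sigma_0^2$, so that $v=\rho s$. Given $\rho_0$, write
$$R_\rho=R(\rho s,\sqrt s\,W'),\qquad H(\rho)=\Phi(\rho s,s)-F(\rho_0s).$$
Under the hypothesis of Theorem 1, the right derivative $G'$ tends to infinity. For $\rho\ge\rho_0$, Proposition 1(a) then gives
$$H(\rho)\ge F((\rho+1)s)-F(\rho s)\to\infty\qquad(s\to\infty).\tag{8}$$

**Lemma 3.** *Let $\rho_0<\rho_1$ lie in the support of the prior, and let $A\subset[\rho_0,\infty)$ be compact. Suppose that $\inf_AH\ge(1+c)H(\rho_1)$ along a sequence $s\to\infty$, with $c>0$. Then there is a fixed interval $J$ of positive prior mass such that, with probability tending to one,*
$$\inf_AR_\rho-\sup_JR_\rho\ge\tfrac c2H(\rho_1),\qquad\sup_JR_\rho\le F(\rho_0s)+2H(\rho_1).$$
*In particular, $\pi_\varepsilon(A)\to0$ in probability along the sequence.*

*Proof.* For small $\eta>0$, let $J=[\rho_1/(1+\eta),\rho_1]\subset[\rho_0,\rho_1]$. Cover $A$ by finitely many intervals $[\rho',(1+\eta)\rho']$ with $\rho'\in A$. At each of these points, and at $\rho_1$, the variance bound in (6) together with (8) gives $(R_\rho-F(\rho_0s))/H(\rho)\to1$ in probability. By the monotonicity in (6), with probability tending to one,
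$$\inf_AR_\rho-F(\rho_0s)\ge\frac{1-\eta}{1+\eta}(1+c)H(\rho_1),\qquad\sup_JR_\rho-F(\rho_0s)\le(1+\eta)^2H(\rho_1).$$
Both claims follow for small $\eta$. On this event $\pi_\varepsilon(A)\le e^{-cH(\rho_1)/2}/\pi(J)$. ∎

Write $D(z)=G(z+\frac15)-G(z)$.

**Lemma 4.** *Let $\frac56\le\rho_0<\rho_1<\rho_2\le\frac65$. Suppose that either*

*(i) $\rho_0>1$, or*

*(ii) for some $\gamma\in(0,1]$ we have $D(\log s+\frac15)>(1+\gamma)D(\log s)$, $\rho_0\ge(1+\gamma/120)^{-1}$ and $\rho_2<1$.*

*Then $H(\rho)\ge(1+c)H(\rho_1)$ for all $\rho\ge\rho_2$, where $c>0$ depends only on the $\rho_i$ and $\gamma$.*

*Proof.* The strict inequality in (ii) holds for all sufficiently long truncations, so by Section A.4 we may work in finite dimensions. We claim that, for some $c'>0$ depending only on $\rho_0$ and $\gamma$,
$$2v\,\partial_v\Phi\ge c'M\ \text{ for }\rho\in[\rho_0,\rho_2],\qquad\partial_v\Phi\ge0\ \text{ for }\rho\ge\rho_0.\tag{9}$$

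In case (i), this follows from (5) with $c'=1-1/\rho_0$.

In case (ii), let $1\le r\le1+\gamma/120$. The interval $[\log s,\log s+\frac25]$ lies inside $[\log v,\log v+\log2]$. By Lemma 2, both $D(\log s)$ and $D(\log s+\frac15)$ are within $2Q$ of $M/10$. Hence
$$M/10+2Q\ge(1+\gamma)(M/10-2Q),$$
which gives $Q\ge\gamma M/60$. By (5), $2v\,\partial_v\Phi\ge\gamma M/120$. For $r\le1$ the derivative is nonnegative by (5). This proves (9).

For $\rho\in[\rho_0,\rho_2]$ we have $\rho/\rho_0\le1+r$ and $r\le2$. Convexity of $G$ and Proposition 1(a) give
$$F(v)-F(\rho_0s)\le F(v(1+r))-F(v)\le\Phi(v,s)-F(v).$$
By (4), $H\le2rM\le4M$. So (9) implies $\rho H'\ge c'H/8$ on $[\rho_0,\rho_2]$, and $H(\rho_2)\ge(\rho_2/\rho_1)^{c'/8}H(\rho_1)$. Beyond $\rho_2$, $H$ is nondecreasing. ∎

### A.6 Proof of Theorem 1

For $t>0$, convexity gives $tG'(z)\le G(z+t)-G(z)\le tG'(z+t)$. The following statements are therefore equivalent:

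- $m$ is slowly varying;
- $G'(z+t)/G'(z)\to1$ as $z\to\infty$, for every $t$;
- $D(z+\frac15)/D(z)\to1$ as $z\to\infty$.

*Part (a).* Apply Lemma 4(i) with $\rho_2$ close to $1$, followed by Lemma 3.

*Part (c).* If $m$ is not slowly varying, the inequality for $D$ in Lemma 4(ii) holds for some $\gamma$ along a sequence $s_j\to\infty$. If $\varphi$ is regularly varying with index $-\nu<0$, then $D(z+\frac15)/D(z)\to e^{\nu/10}$, so it holds for all large $s$. Choose $\rho_0<\rho_1<\rho_2<1$ close enough to $1$. Lemmas 4 and 3 give $\pi_\varepsilon(\rho\ge\rho_2)\to0$. This also proves necessity in (b).

*Sufficiency in (b).* Let $g=G'(\log s)$. Slow variation gives
$$G(\log s+t)=G(\log s)+tg+o(g),$$
uniformly for bounded $t$. Fix $\rho$, put $v=\rho s$ and $\zeta=\log v+r$, and let $0<\eta<\min(1,r)$.

On the parabola through $(v,s)$, take the points $(v_i,s_i)$ at which the ratio $r_i=s_i/v_i$ equals $r_0=\eta/e$ and $r_1=\eta$. Then $v_i=vr_i/r$. With $\zeta_i=\log v_i+r_i$, we have $\zeta_1-\zeta_0\ge1$. By Proposition 1(a),
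$$\Phi(v_0,s_0)\le G(\zeta_0),\qquad\Phi(v_1,s_1)\ge G(\zeta_1-\eta).$$
The chord between these two points therefore has slope at least $(1-\eta)g-o(g)$. Proposition 1(b) now gives
$$\Phi(v,s)\ge G(\zeta_1-\eta)+(\zeta-\zeta_1)(1-\eta)g-o(g)\ge G(\zeta)-\eta\big(1+r+\log(r/\eta)\big)g-o(g).$$
Let $s\to\infty$ and then $\eta\to0$. Since also $\Phi\le G(\zeta)$, we get $\Phi(v,s)=G(\zeta)+o(g)$, uniformly for $\rho$ in the support of the prior.

Taking $\rho_0$ to be the left endpoint of that support,
$$H(\rho)=g\big(\log(\rho/\rho_0)+1/\rho+o(1)\big).$$
The function $\log(\rho/\rho_0)+1/\rho$ is positive and has its unique minimum at $\rho=1$. Lemma 3 with $\rho_1=1$ proves consistency. ∎

### A.7 Proof of Corollary 1

Suppose first that the drift vanishes. By (1), (8) and Proposition 1(a), both $F(\rho_0s)$ and $H(\rho_1)$ are of exact order $\varepsilon^{-2}$. Let $A$ be the part of the prior support with $\rho\ge\rho_2$, for $\rho_2<1$ as in the proof of Theorem 1(c). Lemma 3 gives, with probability tending to one,
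$$\inf_AR_\rho-\sup_JR_\rho\ge c\varepsilon^{-2},\qquad\sup_JR_\rho\le C\varepsilon^{-2}.$$
This remains true when the data have a bounded drift, by absolute continuity.

Let $R'$ be the negative log acceptance probability when the simulations also have a drift. Girsanov's theorem and Hölder's inequality give, for each $\eta\in(0,1)$ and uniformly in the parameters,
$$(1-\eta)R_\rho-C_\eta\le R'\le(R_\rho+C_\eta)/(1-\eta).$$
For small $\eta$, a gap of order $\varepsilon^{-2}$ between $A$ and $J$ remains. ∎

## Appendix B. Proofs for cumulative sums

### B.1 Proof of Proposition 2

*Curve matching.* Coupling points with equal times gives $\limsup\sqrt n\,\mathcal D_{\rm W}\le\|w-w'\|_{L^1}$.

For the lower bound, take a smooth $u$ with $|u|\le1$ and set
$$f(t,x)=b_0\int_0^tu(t')\,dt'+u(t)(x-b_0t).$$
Then $|\partial_xf|\le1$ and $\partial_tf=u'(t)(x-b_0t)$. All data points lie in a convex strip $|x-b_0t|\le C/\sqrt n$. For large $n$, $f$ is 1-Lipschitz on this strip for the ground cost. Hence
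$$\sqrt n\,\mathcal D_{\rm W}\ge\frac1n\sum_iu(i/n)(w_n-w_n')(i/n)\to\int_0^1u\,(w-w')\,dt.$$
Taking the supremum over $u$ completes this case.

*Signatures.* We work in the Banach algebra of tensor series with norm $\sum_j\|A_j\|$, which dominates the Hilbert norm. For piecewise smooth $x\in C_0$, let $S_{t',t}(x)$ be the signature of the curve $\chi(\cdot,x_\cdot)$ over $[t',t]$. Subscripts on $\chi$ denote partial derivatives.

We use the transformation of Doss (1977) and Sussmann (1978). Let $V(t,x)$ solve $\partial_xV=V\chi_x$ with $V(t,0)=1$. It is smooth and invertible, and differentiation shows that
$$S_{0,t}=T_t\,V(t,x_t),\qquad\dot T_t=T_t\,\big[(V\chi_t-\partial_tV)V^{-1}\big](t,x_t),\qquad T_0=1 .$$
This equation contains no derivative of $x$. So $S_{0,1}$ extends to a continuously differentiable map on $C_0$, and the $S_{t',t}=S_{0,t'}^{-1}S_{0,t}$ are uniformly bounded on bounded sets of paths.

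Let $\mathcal J$ be the derivative of $S_{0,1}$ at $b_0\iota$, and define $\|z\|_{\rm S}=\|\mathcal Jz\|$. For smooth $z$, variation of constants gives $\mathcal Jz=\int S_{0,t}\,d(z_t\chi_x)\,S_{t,1}$. Integrating by parts,
$$\mathcal Jz=z_1S_{0,1}\,\chi_x(1,b_0)+\int_0^1z_t\,\Gamma(t)\,dt,\qquad\Gamma(t)=S_{0,t}(\chi_x\chi_t-\chi_t\chi_x)S_{t,1},\tag{10}$$
with all terms evaluated along $b_0\iota$. By continuity, (10) holds on all of $C_0$. Its first tensor level is $z_1\chi_x(1,b_0)$, so $\|\iota\|_{\rm S}>0$.

It remains to replace the curve by its inscribed polygon. Let $d_i$ be the length of the $i$th step of $(t,X^n_t)$. Equicontinuity of $(w_n)$ gives $\max_id_i=o(n^{-1/2})$. On one step, the signatures of the arc and the chord agree at level one and differ by $O(d_i^3)$ in total. Expand the product of the chord signatures around the product of the arc signatures, and use the uniform bound on the $S_{t',t}$. This gives
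$$\|\mathrm{Sig}(X^n)-S_{0,1}(X^n)\|\le C\Big(\exp\Big(C\sum_id_i^3\Big)-1\Big)=o(n^{-1/2}).$$
The same holds for $Y^n$. The result follows from differentiability at $b_0\iota$. ∎

### B.2 Proof of Proposition 3

Let $N=\lfloor L/\omega(L)\rfloor$. Then $N=o(L)$, and $\omega(tN)\sim\omega(L)$ for every fixed $t>0$. We must show that $-\log\mathbb P(\|B\|_{\rm S}\le\delta)\sim NL/2$.

*Upper bound.* By (10), $\mathcal JB=\int_0^1\Lambda(t)\,dB_t$, where
$$\Lambda(t)=S_{0,1}\chi_x(1,b_0)+\int_t^1\Gamma(t')\,dt'.$$
For the Gaussian kernel, $\mathcal H$ has the orthonormal basis
$$y^{\alpha}\,e^{-|y|^2/2\ell^2}\big/\big(\ell^{|\alpha|}\sqrt{\alpha!}\big),\qquad\alpha\in\mathbb N_0^2.\tag{11}$$
Thus $\chi$ extends to an entire function on $\mathbb C^2$ with norm at most $e^{C|y|^2}$. The factors $S_{0,t}$ and $S_{t,1}$ solve linear differential equations with entire coefficients. Consequently $\Lambda$ is entire, and Gronwall's inequality gives
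$$\|\Lambda(t)\|\le Ce^{C|t|}\ \text{ (linear kernel)},\qquad\|\Lambda(t)\|\le\exp\big(Ce^{C|t|^2}\big)\ \text{ (Gaussian kernel)}.$$

Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$. Then $\mathcal JB=\sum_j\xi_ju_j$, with independent standard Gaussian $\xi_j$ and $u_j=\int_0^1\Lambda P_j$. Since $P_j$ is orthogonal to polynomials of lower degree, Cauchy's estimate gives
$$\|u_j\|\le2\varrho^{-j}\max_{|t|=\varrho}\|\Lambda(t)\|\qquad(\varrho\ge2).$$
Choose $\varrho=j$ in the linear case, and $\varrho=c\sqrt{\log j}$ with small $c$ in the Gaussian case. Then $2^{j+1}\|u_j\|\le c_j$, where $c_j=e^{-j\omega(j)+Cj}$ for large $j$ and the remaining $c_j$ are positive constants.

The event $\{\|B\|_{\rm S}\le\delta\}$ contains $\bigcap_j\{|\xi_j|\le\delta/c_j\}$. Also,
$$-\log\mathbb P(|\xi|\le t)\le\log_+(1/t)+C\min(1,1/t).$$
For $j>2N$ and large $L$ we have $c_j/\delta\le e^{-j}$, so these indices contribute $O(1)$. The others contribute at most
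$$\sum_{j\le2N}(L+\log c_j)_++O(N)=(1+o(1))\,NL/2 .$$

*Lower bound.* Put $k(y)=1$ for the linear kernel and $k(y)=e^{-|y|^2/2\ell^2}$ for the Gaussian kernel. In both cases $f_0(t,x)=(x-b_0t)k(t,x)$ belongs to $\mathcal H$ and vanishes on the line $x=b_0t$.

Let $f=f_1\cdots f_p$, where each $f_i\in\mathcal H$ vanishes at the origin. By the shuffle identity, $\int f(t,x_t)\,df_0(t,x_t)$ is a linear functional of $S_{0,1}(x)$ with norm at most $p!\prod_{i=0}^p\|f_i\|$. Differentiating at $b_0\iota$ gives
$$\Big|\int_0^1f\,d(kz)\Big|\le p!\prod_{i=0}^p\|f_i\|\;\|z\|_{\rm S},\tag{12}$$
where $f$ and $k$ are restricted to the line, and the integral is defined by integration by parts.

Let $q=\lceil N/\log N\rceil$, and for $q\le j\le N$ take $f=t^jk^q$. In the linear case, write $f$ as a product of $j$ factors $t$. In the Gaussian case, write it as a product of $q$ factors $t^{n_i}k$ with $1\le n_i\le\lceil\log N\rceil$. By (11) these have norms $\ell^{n_i}\sqrt{n_i!}$, and $\log q!=O(N)$. In both cases the constant in (12) is at most $e^{j\omega(N)+CN}$.

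Consider the Gaussian variables $Z_j=\int_0^1t^jk^q\,d(kB)$. For any smooth $f$,
$$\int_0^1f\,d(kB)=\int_0^1\Big(k(t)f(t)+\int_t^1k'f\Big)\,dB_t .$$
The Volterra operator in parentheses has a bounded inverse on $L^2[0,1]$, because $k$ is bounded away from zero. A monic polynomial of degree $j$ has $L^2[0,1]$ norm at least $\big(\sqrt{2j+1}\binom{2j}j\big)^{-1}\ge8^{-j}$. Hence the conditional standard deviation of $Z_j$ given $Z_q,\dots,Z_{j-1}$ is at least $e^{-CN}$. Conditioning successively and using (12),
$$\mathbb P(\|B\|_{\rm S}\le\delta)\le\prod_{j=q}^N\delta\,e^{j\omega(N)+C'N}=\exp\big(-(1+o(1))\,NL/2\big).\qquad∎$$

### B.3 Proof of Theorem 2

Let $\|\cdot\|_*$ denote either $\|\cdot\|_{\rm S}$ or $\|\cdot\|_{L^1}$, and let $\varphi_*(\delta)=-\log\mathbb P(\|B\|_*\le\delta)$.

*The limit in $n$.* By Skorokhod's representation, we may assume that $w_n'=\sqrt n(Y^n-b_0\iota)$ converges almost surely to $\sigma_0B'$, where $B'$ is a Brownian motion. Write $b=b_0+h/\sqrt n$. For fixed $(h,\sigma)$, Assumption 1, Proposition 2 and (7) show that the acceptance probability converges to
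$$\mathbb P\big(\|\sigma B+h\iota-\sigma_0B'\|_*\le\delta\mid B'\big).$$

We need a bound that is integrable in $h$. For large $n$, acceptance implies
$$\|U^n\|_\infty\ge|h|/2-C\delta-\|w'_n\|_\infty .$$
For $\mathcal D_{\rm S}$ this follows from the first signature level, where the difference has norm at least $c\min(1,|X^n_1-Y^n_1|)$. For $\mathcal D_{\rm W}$ it follows from the test function $f(t,x)=x$. By Chebyshev's inequality, the acceptance probability is at most $C'/(1+h^2)$, where $C'$ depends on $\delta$ and $\sup_n\|w_n'\|_\infty$ but not on $n$, $h$ or $\sigma$.

Define
$$K(z)=\tfrac12\|\iota\|_*\,\mathrm{Leb}\{h:\|z+h\iota\|_*\le1\}.$$
By dominated convergence, for every Borel set $A$,
$$\sqrt n\,\mathbb P(\text{accept},\ \sigma\in A\mid Y^n)\to\frac{2\delta}{\|\iota\|_*}\int_A\pi(b_0,\sigma)\,\mathbb E\Big[K\Big(\frac{\sigma B-\sigma_0B'}{\delta}\Big)\Bigm|B'\Big]\,d\sigma.\tag{13}$$
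The function $K$ is a normalised chord length of a closed symmetric convex set. It is therefore even and concave on its support, and it satisfies $1-\|z\|_*\le K(z)\le1$. So $K$ is an acceptance kernel on $C_0$. By (13), the limiting posterior of $\sigma$ is the posterior $\pi_\delta$ of Section 3.1, with $W=B$ and prior proportional to $\pi(b_0,\cdot)$. Expected posterior probabilities converge as well, by boundedness.

*The small-ball function of $K$.* For $\delta\le1$, the Cameron–Martin formula and the theorems of Anderson and Fernique give
$$e^{-h^2/2}e^{-\varphi_*(\delta)}\le\mathbb P(\|B+h\iota\|_*\le\delta)\le\min\big(e^{-\varphi_*(\delta)},\,Ce^{-ch^2}\big).$$
Integrating over $h$, we find that the small-ball function of $K$ is
$$\varphi(\delta)=\varphi_*(\delta)-L+O\big(\log(2+\varphi_*(\delta))\big)\sim\varphi_*(\delta).$$
The equivalence holds because $\varphi_*(\delta)/L\to\infty$ in both cases.

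*The limit in $\delta$.* For the signature, Proposition 3 gives $G(z)\sim z^2/(8\omega(z))$. Since $G$ is convex, the monotone density theorem (Bingham et al., 1987, Theorem 1.7.2) gives $G'(z)\sim z/(4\omega(z))$. Thus $m$ diverges and is slowly varying, and Theorem 1(b) proves (a).

For curve matching, (1) gives $\varphi(\delta)\sim c_1\delta^{-2}$, and $K$ does not depend on $\lambda$. Theorem 1(c) proves (b).

Finally, $A_\delta$ is the right side of (13) with $A$ the whole range of $\sigma$. We have $R_\rho\ge F(\rho s)$ everywhere. Lemma 3 gives $R_\rho\le F(\rho_0s)+2H(\rho_1)$ on a fixed interval, with probability tending to one. For the signature, $F(\rho s)\sim\varphi(\delta)$ uniformly in $\rho$, and $H(\rho_1)=O(G'(\log s))=o(\varphi(\delta))$. For curve matching, both quantities are of exact order $\delta^{-2}$. The prefactor in (13) contributes only $L+O(1)$ to $-\log A_\delta$, which proves (c). ∎
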